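# Sharp Bounds on the Data-Processing Loss of $f$-Divergences with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sason bounded the decrease of an $f$-divergence under a channel in terms of the input and output $\chi^2$-divergences and the range of the likelihood ratio. This paper determines the best bounds in terms of the same four numbers. If $f''$ is continuous and monotone, as it is for every Alpha divergence, the exact range of the decrease is given by two explicit one-dimensional optimizations. Its endpoints are attained by channels that merge two letters, and they strictly improve Sason's bounds whenever $f''$ is strictly monotone and the channel loses information. For an arbitrary continuous $f$, the problem reduces to eight input and four output letters, and neither number can be lowered. The reduction extends to any finite number of reference divergences. It also yields sharp inequalities that need no bounds on the likelihood ratio. For example, if the input $\chi^2$-divergence is finite, then the decrease of the relative entropy is at most $0.8047\ldots$ times the square root of the decrease of the $\chi^2$-divergence. Applications to majorization and list decoding are given.

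## I. Introduction

An $f$-divergence cannot increase when both of its arguments pass through the same channel. The amount by which it decreases measures the information that the channel destroys. This amount is often easiest to compute for the $\chi^2$-divergence, so it is natural to ask what the $\chi^2$-divergences at the two ends of a channel imply about the loss of another divergence. Sason [1] gave linear bounds of this kind and applied them to majorization and list decoding. The present paper is concerned with the optimal bounds.

### A. Preliminaries and Related Works

Logarithms are natural, and $\mathcal I\subseteq[0,\infty)$ is an interval with $1$ in its interior.

**Definition 1.** A *system on $\mathcal I$* consists of probability measures $P_X\ll Q_X$, with $\mathrm dP_X/\mathrm dQ_X\in\mathcal I$ almost surely, and a channel $W_{Y|X}$. The alphabets are arbitrary, and $P_Y,Q_Y$ denote the output distributions. For $(X,Y)\sim Q_XW_{Y|X}$, let
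$$Z:=\frac{\mathrm dP_X}{\mathrm dQ_X}(X),\qquad V:=\frac{\mathrm dP_Y}{\mathrm dQ_Y}(Y)=\mathbb E[Z\mid Y].$$
The *loss* associated with a continuous function $f\colon\mathcal I\to\mathbb R$ is
$$\Delta_f:=D_f(P_X\|Q_X)-D_f(P_Y\|Q_Y)=\mathbb E[f(Z)]-\mathbb E[f(V)].\tag{1}$$

We use this notation also for non-convex $f$, so that a lower bound on $\Delta_f$ is an upper bound on $\Delta_{-f}$. **All divergences that appear in a statement are assumed to be finite.**

Every system satisfies
$$\mathbb E[Z\mid V]=V,\qquad \mathbb E[V]=1.\tag{2}$$
Conversely, every $\mathcal I^2$-valued pair satisfying (2) comes from a system: take $X=(V,Z)$, $\mathrm dP_X=Z\,\mathrm dQ_X$ and $Y=V$. In particular, systems can be mixed by mixing the laws of $(V,Z)$.

**Definition 2.** The Alpha divergence of order $\alpha\in\mathbb R$ is generated by the function $\varphi_\alpha$ with
$$\varphi_\alpha''(t)=t^{\alpha-2},\qquad \varphi_\alpha(1)=\varphi_\alpha'(1)=0.\tag{3}$$
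Its loss is denoted by $\Delta^{(\alpha)}$. Order $1$ gives the relative entropy. Orders $2$ and $-1$ give one half of Pearson's divergence $\chi^2(P\|Q)$ and of Neyman's divergence $\chi^2(Q\|P)$, respectively.

Throughout the paper,
$$s:=\chi^2(P_X\|Q_X),\qquad r:=\chi^2(P_Y\|Q_Y),\qquad \delta:=s-r.$$

**Proposition 1** ([1, Theorem 1]). Let the alphabets be countable, let $P_X,Q_X$ have full support, and let $\xi_1,\xi_2$ be the infimum and supremum of $P_X/Q_X$. If $f$ is convex and twice differentiable, then
$$\tfrac12\,\delta\,\inf f''\le\Delta_f\le\tfrac12\,\delta\,\sup f'',\tag{4}$$
where the extrema are taken over $[\xi_1,\xi_2]\cap(0,\infty)$. Dual bounds hold for Neyman's divergence, with $t^3f''(t)$ in place of $f''(t)$.

For the relative entropy, the upper bound in (4) is $\delta/(2\xi_1)$, which is void if $\xi_1=0$. The proof of (4) rests on Collet's representation of the loss as an average Bregman divergence [2], recently generalized by Sayer and Williamson [3].

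Sharp inequalities are well understood for a single pair of distributions, which corresponds to the case $r=0$. The joint range of two $f$-divergences was found in [4], and finite-alphabet reductions under several constraints appear in [5]. Sason [6] has recently obtained sharp bounds on the relative entropy given both $\chi^2$-divergences. For $r=0$, Theorem 1c) below is the classical mean–variance bound on the gap in Jensen's inequality [7], [8], [9]. A different line of work compares contraction coefficients, which are worst-case ratios of output to input divergences [10], [11], [12]. We are not aware of an earlier optimal form of (4) for $r>0$.

Our method combines Kemperman's geometric approach to moment problems [13] with the use of concave envelopes for martingale inequalities, as in [14], [15]. Related arguments show that pooling one interval is optimal for S-shaped objectives in Bayesian persuasion [16], where the input law is fixed. Here both laws vary, and each is subject to moment constraints.

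The bounds are expressed through the second divided difference
$$f[u,v,w]:=\frac{f(u)}{(u-v)(u-w)}+\frac{f(v)}{(v-u)(v-w)}+\frac{f(w)}{(w-u)(w-v)},$$
which is symmetric in its three distinct nodes. Let $u<v<w$, and let $f$ be convex or concave, continuous on $[u,w]$, and $C^2$ on $(u,w)$. The Hermite–Genocchi formula states that
$$f[u,v,w]=\tfrac12\,\mathbb E\bigl[f''(\theta_1u+\theta_2v+\theta_3w)\bigr]=\tfrac12\int f''(t)\,\tau_{u,v,w}(t)\,\mathrm dt.\tag{5}$$
Here $\theta$ is uniform on the probability simplex, and $\tau_{u,v,w}$ is the triangular density on $[u,w]$ with mode $v$.

**Definition 3.** A *single-merge system* has finite alphabets and a deterministic channel that identifies two input letters and is otherwise one-to-one. It has *type* $(u,v,w)$ and *mass* $q$ if these two letters have likelihood ratios $u<w$ and total $Q_X$-probability $q$, and their image has likelihood ratio $v\in(u,w)$. For such a system, (1) gives
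$$\Delta_f=q\,(v-u)(w-v)\,f[u,v,w],\qquad \delta=q\,(v-u)(w-v).\tag{6}$$

### B. Contributions

Theorem 1 replaces (4) by the optimal bounds in terms of $(\xi_1,\xi_2,r,s)$. It gives the optimal upper bound if $f''$ is unimodal, and the optimal lower bound if $-f''$ is unimodal. For monotone $f''$, it gives the entire range of $\Delta_f$.

Theorem 2 describes extremal systems when the input and output values of any $k$ divergences are prescribed. Its main part bounds the number of output letters at which information is lost by a count of intervals of convexity. Without an assumption on the shape of $f''$, we obtain an exact finite-dimensional reduction but no explicit formula.

Theorem 3 removes the bounds on the likelihood ratio. For all $0<\alpha<\beta$, it gives the best upper bound on $\Delta^{(\alpha)}$ in terms of $\Delta^{(\beta)}$. For $-1<\alpha<2$, it gives the best upper bound in terms of the Pearson and Neyman losses together.

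### C. Paper Organization

Section II states the main results, Section III illustrates them, and Section IV applies them to majorization and list decoding. The theorems are proved in the appendices.

## II. Main Results on $f$-divergences

### A. The exact range of the loss

Let $0\le\xi_1<1<\xi_2<\infty$ and $R:=(1-\xi_1)(\xi_2-1)$. Every system on $[\xi_1,\xi_2]$ has $0\le r\le s\le R$, since $R-s=\mathbb E[(Z-\xi_1)(\xi_2-Z)]$. If $\delta=0$, then $Z=V$ and every loss vanishes. We therefore fix $0\le r<s\le R$ and define
$$p(v):=\min\left\{\frac{r}{r+(v-1)^2},\ \frac{R-r}{(v-\xi_1)(\xi_2-v)}\right\},\qquad v\in(\xi_1,\xi_2),\tag{7}$$
with $0/0:=1$, and
$$\mathcal T:=\bigl\{(u,v,w):\ \xi_1\le u<v<w\le\xi_2,\quad p(v)(v-u)(w-v)\ge\delta\bigr\}.\tag{8}$$
A function is called *unimodal* if, for some $c\in[\xi_1,\xi_2]$, it is non-decreasing on $(\xi_1,c)$ and non-increasing on $(c,\xi_2)$. This includes monotone functions.

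**Theorem 1.** Let $f$ be convex and continuous on $[\xi_1,\xi_2]$, and $C^2$ on $(\xi_1,\xi_2)$. Consider all systems on $[\xi_1,\xi_2]$ with the given values of $r$ and $s$.

a) The set $\mathcal T$ is compact and contains $(\xi_1,1,\xi_2)$. For each $(u,v,w)\in\mathcal T$, the value $\Delta_f=\delta f[u,v,w]$ is attained by a single-merge system with at most four input letters.

b) If $f''$ is unimodal, then
$$\max\Delta_f=\delta\max_{\mathcal T}f[u,v,w].\tag{9}$$
If $-f''$ is unimodal, then
$$\min\Delta_f=\delta\min_{\mathcal T}f[u,v,w].\tag{10}$$

c) For $j=1,2$, let
$$\Phi_j(x):=f\left[\xi_j,\ 1-rx,\ 1-rx+\frac{\delta\,(1+rx^2)}{1-rx-\xi_j}\right],\qquad x\in\mathcal J_j,\tag{11}$$
where
$$\mathcal J_1:=\left[\frac1{\xi_2-1},\ \frac{1-\xi_1}{s}\right],\qquad \mathcal J_2:=\left[-\frac{\xi_2-1}{s},\ -\frac1{1-\xi_1}\right].$$
If $f''$ is non-increasing, then
$$\delta\min_{x\in\mathcal J_2}\Phi_2(x)\ \le\ \Delta_f\ \le\ \delta\max_{x\in\mathcal J_1}\Phi_1(x),\tag{12}$$
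and every value in this interval is attained. If $f''$ is non-decreasing, the same holds with the indices $1$ and $2$ interchanged in (12).

d) If $f''$ is strictly monotone, then both bounds in Item c) are strictly tighter than those in (4).

e) Let $f$ be convex and continuous on $[\xi_1,\infty)$, with a continuous non-increasing second derivative on $(\xi_1,\infty)$, and let $0\le r<s<\infty$. The supremum of $\Delta_f$ over systems on $[\xi_1,\infty)$ with these values of $r,s$ is the right side of (12) with $\mathcal J_1=[0,(1-\xi_1)/s]$.

*Proof.* See Appendix B.

**Remark 1.** The bounds stay optimal if $\xi_1,\xi_2$ are required to be the exact extreme values of the likelihood ratio. To see this, mix an extremal system with a vanishing proportion of the system of type $(\xi_1,1,\xi_2)$ from Item a).

**Remark 2.** Fix $r\in(0,R)$ and let $\delta\to0$. Every triple $u<v<w$ in $[\xi_1,\xi_2]$ eventually belongs to $\mathcal T$. By (5), the coefficients of $\delta$ in (9) and (10) then tend to those in (4). Thus (4) is the small-loss limit of Theorem 1.

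**Remark 3.** If $\xi_1>0$, one can exchange $P$ and $Q$, and apply Theorem 1 to $f^*(t):=tf(1/t)$ on $[1/\xi_2,1/\xi_1]$. This gives the optimal form of the dual bounds in Proposition 1, with the shape assumptions imposed on $t^3f''(t)$.

### B. Extremal systems under several constraints

Let $f,g_1,\dots,g_k$ be continuous on $\mathcal I$. A system on $\mathcal I$ *dominates* another if it has the same $2k$ values $D_{g_i}(P_X\|Q_X)$ and $D_{g_i}(P_Y\|Q_Y)$, and its loss $\Delta_f$ is at least as large.

**Theorem 2.**

a) Every system is dominated by one with a deterministic channel and at most $2k+2$ output letters, each having at most two preimages. For $k=1$ and $g_1(t)=(t-1)^2$, there are a smooth convex $f$ on $[0,2]$ and a system such that every dominating system has at least eight input and four output letters.

b) Let $f,g_1,\dots,g_k$ be $C^2$ in the interior of $\mathcal I$. Suppose that, for every $\lambda\in\mathbb R^k$, the function
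$$f''-\sum_{i=1}^k\lambda_ig_i''\tag{13}$$
has finitely many zeros there, and that the set where it is non-negative is a union of at most $N$ intervals (possibly single points). Then every system is dominated by a finite system with a deterministic channel such that:

- at most $N$ output letters have more than one preimage;
- the input likelihood ratio takes at most $2N$ values on the union of these preimages;
- there are at most $k+2$ other input letters.

If $N=1$, the dominating system can be taken to be a single-merge system or to have a one-to-one channel.

c) Let $k=1$, and let $f,g_1$ be $C^2$ in the interior of $\mathcal I$, with $g_1''>0$ and $f''/g_1''$ strictly decreasing. Then Item b) applies with $N=1$. If $\mathcal I$ contains its left endpoint, the merge can be chosen with $u=\min\mathcal I$.

d) Let $f=\pm\varphi_\alpha$ and $g_i=\varphi_{\beta_i}$ be finite on $\mathcal I$, with distinct orders. Then Item b) applies with $N=\lfloor k/2\rfloor+1$. If $k=2$, $f=\varphi_\alpha$ and $\beta_1<\alpha<\beta_2$, it applies with $N=1$.

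*Proof.* See Appendix A.

### C. Inequalities without bounds on the likelihood ratio

For $\gamma>0$ and $z>1$, let
$$\ell_\gamma(z):=\frac1\gamma\int_1^z t^{\gamma-2}\,\mathrm dt.$$

**Theorem 3.** Consider systems on $[0,\infty)$.

a) Let $0<\alpha<\beta$ and $\Delta^{(\beta)}=d>0$. Then
$$\Delta^{(\alpha)}\le d^{\alpha/\beta}\sup_{z:\ \ell_\beta(z)\ge d}\ \frac{\ell_\alpha(z)}{\ell_\beta(z)^{\alpha/\beta}}.\tag{14}$$
The supremum in (14) is bounded uniformly in $d$.

b) Let $y_*=3.9215\ldots$ be the positive root of $\log(1+y)=2y/(1+y)$, and let $c_*:=\log(1+y_*)/\sqrt{y_*}=0.8047\ldots$. Then
$$D(P_X\|Q_X)-D(P_Y\|Q_Y)\le\Psi(\delta):=\begin{cases}c_*\sqrt\delta,&0\le\delta\le y_*,\\ \log(1+\delta),&\delta>y_*.\end{cases}\tag{15}$$

c) Let $-1<\alpha<2$, let $P_X$ and $Q_X$ be mutually absolutely continuous, and let $\delta':=\chi^2(Q_X\|P_X)-\chi^2(Q_Y\|P_Y)$. If $\delta,\delta'>0$, then
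$$\Delta^{(\alpha)}\le\delta\,\sup\varphi_\alpha[u,v,w],\tag{16}$$
where the supremum is over all $0<u<v<w$ such that
$$uvw=\delta/\delta',\qquad (v-u)(w-v)\ge\delta\max\{1,v\}.\tag{17}$$

In each item, the bound equals the supremum of the left side over all systems with the given $d$, $\delta$, or $(\delta,\delta')$, respectively. It is approached by systems with at most three input and two output letters.

*Proof.* See Appendix C.

## III. Illustration of the Main Results and Implications

Both $f''(t)$ and $t^3f''(t)$ are monotone for the Alpha, Jensen–Shannon, Jeffreys and triangular divergences, and for the family introduced in [1, Theorem 5]. Theorem 1c) and its dual therefore apply to all of them.

**Example 1.** Take the binary model of [1, Section III-A], in which $P_X=\mathrm{Bernoulli}(\frac14)$, $Q_X=\mathrm{Bernoulli}(\frac12)$, and the channel is binary symmetric with crossover probability $0.11$. Then
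$$(\xi_1,\xi_2,r,s)=(0.5,\ 1.5,\ 0.1521,\ 0.25),$$
so $\mathcal J_1=\{2\}$ and $\mathcal J_2=\{-2\}$. For $f(t)=t\log t$, inequality (12) reads
$$0.0979\,f[0.5,\,1.3042,\,1.5]\le\Delta_f\le0.0979\,f[0.5,\,0.6958,\,1.5].$$
The actual loss is $0.0527$, and the bounds compare as follows.

| | Lower bound | Upper bound |
|---|---|---|
| Proposition 1 | 0.0326 | 0.0979 |
| Theorem 1 | 0.0465 | 0.0577 |

**Example 2.** With no restriction on the likelihood ratio, (4) gives only $0\le\Delta^{(1)}\le\infty$. Theorem 1e), with $\xi_1=0$, gives the optimal upper bound
$$\Delta^{(1)}\le\max_{0\le x\le1/s}\ \frac{1-rx}{1+rx^2}\,\log\left(1+\frac{(s-r)(1+rx^2)}{(1-rx)^2}\right).\tag{18}$$
At $r=0$, this is the familiar inequality $D(P\|Q)\le\log(1+\chi^2(P\|Q))$.

**Example 3.** Let $B_X$ and $B_Y$ be the Bhattacharyya coefficients of the input and output pairs, so that $\Delta^{(1/2)}=4(B_Y-B_X)$. Theorem 3a), with $\alpha=\frac12$ and $\beta=1$, yields
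$$D(P_X\|Q_X)-D(P_Y\|Q_Y)\ge C\,(B_Y-B_X)^2,$$
with the best possible constant
$$C=\min_{y>0}\frac{y}{(1-e^{-y/2})^2}=4.91\ldots.$$

## IV. Applications in Information Theory and Statistics

### A. Majorization

Let $U_n$ be the equiprobable distribution on $n$ points. The next result sharpens [1, Theorem 6a)] for the functions covered by Theorem 1, using the same passage from majorization to data processing.

**Corollary 1.** Let $P\prec Q$ be probability mass functions on $n$ points with $\|P\|_2<\|Q\|_2$. Under their respective assumptions on $f$, the bounds of Theorem 1 hold for $D_f(Q\|U_n)-D_f(P\|U_n)$, with
$$\xi_1=nq_{\min},\quad \xi_2=nq_{\max},\quad r=n\|P\|_2^2-1,\quad s=n\|Q\|_2^2-1,$$
where $q_{\min}$ and $q_{\max}$ are the extreme masses of $Q$. Moreover, even if $q_{\min}=0$,
$$H(P)-H(Q)\le\Psi\bigl(n(\|Q\|_2^2-\|P\|_2^2)\bigr).\tag{19}$$
No smaller continuous function can replace $\Psi$ for all $n$.

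*Proof.* Some doubly stochastic channel maps $Q$ to $P$ [17, Theorem 2.B.2], and it fixes $U_n$. The inequalities follow from Theorems 1 and 3.

For optimality, take a single-merge system that nearly attains (15). Approximate its reference probabilities by multiples of $1/n$, rescale the likelihood ratios to have mean one, and split each letter into letters of reference probability $1/n$. Averaging over the letters of the merged block is a doubly stochastic channel. Its two losses converge to those of the original system as $n\to\infty$. ∎

### B. List decoding

Let $X$ take $M$ values. A decoder observes $Y$ and outputs a list $\mathcal L(Y)$ of fixed size $L<M$, with error probability $P_{\mathcal L}$. Let $\xi_1,\xi_2$ be the infimum and supremum of $MP_{X|Y}(x|y)$, and put
$$s=M\,\mathbb E[P_{X|Y}(X|Y)]-1,\qquad r=\frac{M(1-P_{\mathcal L})^2}{L}+\frac{MP_{\mathcal L}^2}{M-L}-1.$$

**Corollary 2.** Let $s>r$, and let $f$ be as in Theorem 1 with $f''$ non-increasing. Then
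$$\begin{aligned}\mathbb E\bigl[D_f(P_{X|Y}(\cdot|Y)\|U_M)\bigr]\ge{}&\frac LM\,f\!\left(\frac{M(1-P_{\mathcal L})}{L}\right)+\Bigl(1-\frac LM\Bigr)f\!\left(\frac{MP_{\mathcal L}}{M-L}\right)\\&+(s-r)\min_{x\in\mathcal J_2}\Phi_2(x).\end{aligned}\tag{20}$$

*Proof.* Apply (12) to the pair $(P_{XY},\,U_M\times P_Y)$ and the channel $(x,y)\mapsto1\{x\in\mathcal L(y)\}$. ∎

For these $f$, (20) implies both parts of [1, Theorem 12]. Indeed, $\Phi_2\ge\frac12\inf f''$ by (5), and
$$\frac{r+1}{M}\le\frac{1-P_{\mathcal L}}{L}+\frac{P_{\mathcal L}}{M-L}.$$
The last term can be dropped when $P_{\mathcal L}\le1-L/M$, which holds if the list consists of the $L$ most probable values.

## Appendix A. Proof of Theorem 2

We use the standard fact that an integrable random vector which lies almost surely in a set $E\subseteq\mathbb R^m$ has its mean in the convex hull of $E$.

**Lemma 1.** For every system on $\mathcal I$, there is a finitely supported pair in $\mathcal I^2$ that satisfies (2) and has the same expectations of $f(V)$, $f(Z)$, $g_i(V)$ and $g_i(Z)$.

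*Proof.* For almost every $v$, the conditional law of $Z$ given $V=v$ is carried by $\mathcal I$, has mean $v$, and integrates $f$ and all $g_i$. Apply the above fact, on this set of $v$, to the vector with coordinates
$$v,\quad f(v),\quad g_i(v),\quad \mathbb E[f(Z)|V=v],\quad \mathbb E[g_i(Z)|V=v].$$
This makes the law of $V$ finitely supported. Then apply it to $(z,f(z),g_1(z),\dots,g_k(z))$ under each of the finitely many remaining conditional laws. ∎

Let $\pi_0$ be the law given by Lemma 1. Fix any non-degenerate compact interval $K=[a,b]\subseteq\mathcal I$ such that $\pi_0$ is carried by $K^2$.

Let $\mathcal M$ be the set of laws on $K^2$ with $\mathbb E[Z|V]=V$, the mean being unrestricted. This condition says that $\mathbb E[\psi(V)(Z-V)]=0$ for all continuous $\psi$, so $\mathcal M$ is convex and weakly compact. Define
$$T(\pi):=\bigl(\mathbb E[V],\ (\mathbb E[g_i(V)])_{i\le k},\ (\mathbb E[g_i(Z)])_{i\le k}\bigr)\in\mathbb R^{2k+1}.$$
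Both $T$ and $\Delta_f$ are continuous and affine on $\mathcal M$.

### Proof of Item a)

Call a law in $\mathcal M$ *elementary* if $V$ is constant and $Z$ takes at most two values. The image $E\subset\mathbb R^{2k+2}$ of the elementary laws under $(T,\Delta_f)$ is compact.

A finitely supported law with mean $v$ is a mixture of laws on at most two points with mean $v$. Hence $(T,\Delta_f)(\pi_0)$ lies in the convex hull of $E$. Increase its last coordinate as far as possible within this hull. The resulting point lies on a supporting hyperplane, so Carathéodory's theorem expresses it as a combination of at most $2k+2$ points of $E$. Assigning one output letter to each of these elementary laws gives the required system.

For the second assertion, let
$$(v_1,\dots,v_4)=(0.4,\,0.8,\,1.2,\,1.6),\qquad(\varepsilon_1,\dots,\varepsilon_4)=(0.1,\,0.1,\,0.1,\,0.05),$$
and let $K_i=[v_i-\varepsilon_i,v_i+\varepsilon_i]$. Choose a smooth concave $G$ on $[0,2]$ with $G''=0$ exactly on $\bigcup_iK_i$. Choose a smooth $\psi\colon[0,2]\to[0,1]$ that is positive exactly on the interiors of the $K_i$ and equals $1$ exactly at the $v_i$. For large $C$, the function $f(t):=G(t)-G(1)-\psi(t)+C(t-1)^2$ is convex, and
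$$\Delta_f=\Delta_G+\mathbb E[\psi(V)]-\mathbb E[\psi(Z)]+C\delta\le1+C\delta.$$

Equality holds if and only if $V\in\{v_1,\dots,v_4\}$ and, given $V=v_i$, $Z$ is equiprobable on $\{v_i\pm\varepsilon_i\}$. Consider the system of this form in which $V$ is equiprobable. Every system that dominates it also attains equality. The four vectors $(1,v_i,v_i^2,\varepsilon_i^2)$ are linearly independent, because a quadratic taking the same value at three points is constant. The normalization, the mean, $r$ and $\delta$ therefore force $\mathbb P[V=v_i]=\frac14$ for all $i$. Thus $V$ takes four values and $Z$ takes eight.

### Proof of Item b)

Let $\mathcal C\subseteq\mathcal M$ consist of the laws carried by a set of the form
$$\{(t,t):t\in K\}\cup(A\times B),\qquad |A|\le N,\quad|B|\le2N.\tag{21}$$
The class $\mathcal C$ is weakly closed. Indeed, along a subsequence the points of $A$ and $B$ converge, and the limiting law is carried by the limiting set (21).

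Let $\mathcal D:=T(\mathcal M)$. We first show that if $m$ lies in the relative interior of $\mathcal D$, then every maximizer $\pi^*$ of $\Delta_f$ subject to $T(\pi)=m$ belongs to $\mathcal C$.

*Step 1: multipliers.* The maximal value of $\Delta_f$ is a finite concave function on $\mathcal D$, so it has a supergradient at $m$ [18, Theorem 23.4]. Hence there are $\lambda,\mu\in\mathbb R^k$ and an affine function $l$ such that
$$h:=f-\sum_i\lambda_ig_i,\qquad \kappa:=f-\sum_i\mu_ig_i+l$$
satisfy
$$\mathbb E[h(Z)]\le\mathbb E[\kappa(V)]\quad\text{for all }\pi\in\mathcal M,\tag{22}$$
with equality for $\pi^*$.

Let $\hat h$ be the least concave majorant of $h$ on $K$. It is continuous, agrees with $h$ at $a$ and $b$, and is affine on each component of the open set $O:=\{\hat h>h\}$. Moreover, $\hat h(v)$ is the maximum of $\mathbb E[h(Z)]$ over laws on $K$ with mean $v$. Taking $V$ constant in (22) therefore gives $\hat h\le\kappa$. Under $\pi^*$, all the inequalities in
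$$\mathbb E[h(Z)]\le\mathbb E[\hat h(Z)]\le\mathbb E[\hat h(V)]\le\mathbb E[\kappa(V)]\tag{23}$$
are equalities.

*Step 2: input values.* The set $\{h''\ge0\}\cap(a,b)$ has at most $N$ components. Since $h''$ has finitely many zeros, $h$ is strictly convex on each non-degenerate one. The interior of each such component therefore lies in $O$.

Conversely, every component $(u,w)$ of $O$ contains a point where $h''>0$. Otherwise $h$ would be concave on $[u,w]$ and would lie above its chord, which is $\hat h$. Each component of $O$ thus contains one of these at most $N$ non-empty interiors. It follows that $O$ has at most $N$ components. Let $B$ be the set of their endpoints, so that $|B|\le2N$.

Suppose that $\hat h$ is affine on a non-degenerate interval $J$. Then $J\subseteq\overline O$, since otherwise $h=\hat h$ would be affine on a non-degenerate subinterval. Consequently,
$$J\cap\{h=\hat h\}\subseteq B.\tag{24}$$

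*Step 3: output values.* Let $A$ be the set of $v\in(a,b)$ such that $\kappa(v)=\hat h(v)$ and $\hat h$ is affine near $v$. At such a point, the non-negative function $\kappa-\hat h$ has a minimum, so $\kappa''(v)\ge0$.

Suppose that two points $v_1<v_2$ of $A$ lie in the same component of $\{\kappa''\ge0\}$. On $[v_1,v_2]$, the function $\kappa$ is strictly convex and $-\hat h$ is convex. Their sum vanishes at both endpoints, so it is negative between them. This contradicts $\hat h\le\kappa$. The hypothesis on (13), applied to $\mu$, now gives $|A|\le N$.

*Step 4: the maximizer.* By equality in (23), the following hold for almost every $v$: we have $\kappa(v)=\hat h(v)$; the conditional law of $Z$ is carried by $\{h=\hat h\}$; and Jensen's inequality for $\hat h$ is an equality under this law. If this law is not the point mass at $v$, then $\hat h$ is affine on the convex hull of its support, which contains $v$ in its interior. Hence $v\in A$, and the support lies in $B$ by (24). This proves that $\pi^*\in\mathcal C$.

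*Step 5: arbitrary constraints.* Choose $\pi_1\in\mathcal M$ with $T(\pi_1)$ in the relative interior of $\mathcal D$. For $0<\varepsilon<1$, the law $\pi_\varepsilon:=(1-\varepsilon)\pi_0+\varepsilon\pi_1$ has the same property [18, Theorem 6.1]. Steps 1–4 provide $\pi_\varepsilon^*\in\mathcal C$ with
$$T(\pi^*_\varepsilon)=T(\pi_\varepsilon),\qquad\Delta_f(\pi^*_\varepsilon)\ge\Delta_f(\pi_\varepsilon).$$
A weak limit point $\pi\in\mathcal C$, as $\varepsilon\to0$, satisfies $T(\pi)=T(\pi_0)$ and $\Delta_f(\pi)\ge\Delta_f(\pi_0)$.

The diagonal part of $\pi$ contributes nothing to $\Delta_f$. By Carathéodory's theorem, it can be replaced by at most $k+2$ diagonal atoms with the same total mass and the same integrals of $t,g_1,\dots,g_k$. Take all the atoms as input letters. Give each diagonal atom its own output letter, and send the off-diagonal atoms with first coordinate $v$ to one common letter. That letter has likelihood ratio $v$, because $\mathbb E[Z-V\mid V]=0$. This is the required system. If $N=1$, there are either no off-diagonal atoms or exactly two.

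### Proof of Items c) and d)

Under the assumptions of Item c), the function (13) has at most one zero, and it is non-negative exactly on an initial segment of the interval. Thus $N=1$. In Step 2, the set $O$ is then empty or of the form $(a,w)$. We may therefore take $B=\{a,w\}$, a form which is preserved in Step 5. It remains to choose $K$ with $a=\min\mathcal I$.

In Item d), the function (13) is a non-zero combination of $k+1$ distinct powers of $t$. By Rolle's theorem and induction, it has at most $k$ positive zeros, counted with multiplicity. Suppose that its non-negativity set has $N'$ components. These are separated by $N'-1$ intervals of negativity, each bounded by two zeros, and a zero shared by two such intervals is at least double. Hence $2(N'-1)\le k$.

Finally, let $k=2$, $f=\varphi_\alpha$ and $\beta_1<\alpha<\beta_2$. At $t=e^x$, the function (13) has the sign of
$$1-\lambda_1e^{-(\alpha-\beta_1)x}-\lambda_2e^{(\beta_2-\alpha)x}.$$
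This is concave if $\lambda_1,\lambda_2\ge0$, monotone if they have opposite signs, and positive if $\lambda_1,\lambda_2\le0$. In each case its non-negativity set is an interval or is empty. ∎

## Appendix B. Proof of Theorem 1

Write $a=\xi_1$ and $b=\xi_2$.

**Lemma 2.** Let $v\in(a,b)$ and $0<q\le1$. A law on $[a,b]$ with mean $1$, variance $r$, and mass at least $q$ at $v$ exists if and only if $q\le p(v)$. In that case, the part that remains after removing mass $q$ at $v$ can be chosen to have at most two atoms.

*Proof.* For $q=1$, both conditions mean that $v=1$ and $r=0$. Let $q<1$. The normalized remainder must be the law of a random variable $S$ with
$$\mathbb E[S-1]=-\frac{q(v-1)}{1-q},\qquad \mathbb E[(S-1)^2]=\frac{r-q(v-1)^2}{1-q}.$$
A law on $[a,b]$ with mean $m$ and variance $\sigma^2$ exists if and only if $0\le\sigma^2\le(m-a)(b-m)$, and two atoms then suffice. Here these two inequalities become
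$$q(v-1)^2\le r(1-q),\qquad q(v-a)(b-v)\le R-r.$$
Together they are equivalent to $q\le p(v)$. ∎

### Proof of Items a) and b)

Since $p\le1$, both $v-u$ and $w-v$ are at least $\delta/(b-a)$ on $\mathcal T$. As $p$ is upper semicontinuous, $\mathcal T$ is compact. It contains $(a,1,b)$ because $p(1)R=R-r\ge\delta$.

By (6), a single-merge system of type $(u,v,w)$ and Pearson loss $\delta$ has mass $q=\delta/((v-u)(w-v))$ and loss $\Delta_f=\delta f[u,v,w]$. By Lemma 2, such a system with output divergence $r$ exists exactly when $(u,v,w)\in\mathcal T$. Two unmerged letters then suffice. This proves Item a).

Let $f''$ be unimodal with mode $c$, and put $f_\varepsilon(t):=f(t)-\varepsilon|t-c|^3$ for $\varepsilon>0$. Then $f_\varepsilon''$ is strictly increasing before $c$ and strictly decreasing after $c$. Theorem 2b) applies with $k=N=1$ and $g_1(t)=(t-1)^2$. Since $\delta>0$, the dominating channel is not one-to-one. Hence every system under consideration satisfies
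$$\Delta_{f_\varepsilon}\le\delta\max_{\mathcal T}f_\varepsilon[u,v,w]\le\delta\max_{\mathcal T}f[u,v,w].$$
Letting $\varepsilon\to0$ and using Item a) gives (9). The same argument applied to $-f$ gives (10).

### Proof of Item c)

Let $f''$ be non-increasing. By (5), $f[u,v,w]$ is non-increasing in each node. Where $p(v)>0$, define
$$w(v):=v+\frac{\delta}{p(v)(v-a)}.$$
If $(u,v,w)\in\mathcal T$, then $w(v)\le w$ and $(a,v,w(v))\in\mathcal T$. The maximum over $\mathcal T$ is therefore the maximum of $f[a,v,w(v)]$ subject to $w(v)\le b$. If $r=0$, then $v=1$, and this value equals the constant function $\Phi_1$.

Assume now that $r>0$, and put
$$v_-:=1-\frac{r(1-a)}{s},\qquad v_+:=1-\frac r{b-1}.$$
Since $r<s\le R$, we have $a<v_-\le v_+<1$. The identity
$$(R-r)\bigl(r+(1-v)^2\bigr)-r(v-a)(b-v)=\bigl((b-1)(1-v)-r\bigr)\bigl((1-a)(1-v)+r\bigr)$$
shows that the first term in (7) is the minimum for $v\le v_+$, and that the two terms agree at $v_+$. We distinguish three ranges of $v$.

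*The range $v_-\le v\le v_+$.* Here $r(v-a)\ge\delta(1-v)$, so
$$w(v)=v+\frac{\delta\,(r+(1-v)^2)}{r(v-a)}\le1+\frac r{1-v}\le b.$$
All these values of $v$ are feasible.

*The range $v>v_+$.* By (7) and the inequality $\delta\le R-r$,
$$w(v)\ge v+\frac{\delta(b-v)}{R-r}\ge v_++\frac{\delta(b-v_+)}{R-r}=w(v_+).$$
By monotonicity in the nodes, a feasible $v$ in this range gives no larger value than $v_+$.

*The range $v<v_-$.* For $v\le v_+$,
$$(v-a)(w(v)-a)=(v-a)^2+\delta+\frac\delta r(1-v)^2,\tag{25}$$
and this quadratic is minimized at $v_-$. Let $v<v_-$ be feasible. Then (25) gives $w(v)>w(v_-)$. Let $\tau$ and $\tau_-$ be the triangular densities with nodes $(a,v,w(v))$ and $(a,v_-,w(v_-))$, respectively.

The initial slope of each density is $2$ divided by the corresponding value of (25). Hence $\tau_-\ge\tau$ on $[a,v_-]$. Both densities are affine on $[v_-,w(v_-)]$, and $\tau_-$ vanishes from $w(v_-)$ onward. Thus there is $t_0\in(a,b)$ such that $\tau_--\tau$ is non-negative before $t_0$ and non-positive after it. Since $f''$ is non-increasing,
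$$\int f''\,(\tau_--\tau)=\int\bigl(f''-f''(t_0)\bigr)(\tau_--\tau)\ge0.$$
By (5), $v$ gives no larger value than $v_-$.

The maximum can therefore be restricted to $[v_-,v_+]$. The substitution $v=1-rx$ gives $x\in\mathcal J_1$ and $p(v)=1/(1+rx^2)$, which yields the right side of (12).

This evaluation of the maximum over $\mathcal T$ used neither the sign of $a$ nor the sign of $f''$. Applying it to $t\mapsto-f(2-t)$ on $[2-b,2-a]$ shows that the minimum over $\mathcal T$ is $\min_{\mathcal J_2}\Phi_2$. Together with (10), this gives the left side of (12). Mixtures of the two extremal systems attain all intermediate values. If $f''$ is non-decreasing, apply the same evaluations to $-f$.

### Proof of Items d) and e)

The extrema are attained at triples of distinct nodes. If $f''$ is strictly monotone, then (5) places the corresponding divided differences strictly between $\frac12\inf f''$ and $\frac12\sup f''$. This proves Item d).

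By Lemma 1, the supremum over systems on $[a,\infty)$ is the limit, as $b\to\infty$, of the maxima over systems on $[a,b]$. The function $\Phi_1$ does not depend on $b$, and it is continuous on $[0,(1-a)/s]$. Item e) follows from Item c). ∎

## Appendix C. Proof of Theorem 3

Every single-merge system has $q\le1$ and $qv\le1$, since these numbers are the probabilities of the merged output letter under $Q_Y$ and $P_Y$. Conversely, every type with a mass satisfying $q<1$ and $qv<1$ is realized on three input letters. It suffices to give the third letter $Q_X$-probability $1-q$ and $P_X$-probability $1-qv$.

### Proof of Item a)

The ratio $\varphi_\alpha''/\varphi_\beta''=t^{\alpha-\beta}$ is strictly decreasing. By Theorem 2c), it suffices to consider single-merge systems of type $(0,v,vz)$ with $z>1$. For these systems,
$$\Delta^{(\gamma)}=qv^\gamma\ell_\gamma(z)=\frac{qv}{\gamma}\int_v^{vz}t^{\gamma-2}\,\mathrm dt,\qquad\gamma>0.\tag{26}$$

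Suppose first that $qv^\beta\le1$. Then $\ell_\beta(z)\ge d$. Since $q\le q^{\alpha/\beta}$,
$$\Delta^{(\alpha)}\le(qv^\beta)^{\alpha/\beta}\,\ell_\alpha(z)=\frac{d^{\alpha/\beta}\,\ell_\alpha(z)}{\ell_\beta(z)^{\alpha/\beta}},$$
which gives (14).

Suppose next that $qv^\beta>1$. Since $q\le1$ and $qv\le1$, this forces $v>1$ and $\beta>1$. Then $\ell_\beta$ is unbounded, so there is $y>1$ with $\ell_\beta(y)=d$. The function
$$\eta:=1_{[1,y]}-qv\,1_{[v,vz]}$$
is non-negative on $(0,y]$ and non-positive on $(y,\infty)$. By (26), $\int\eta(t)\,t^{\beta-2}\,\mathrm dt=0$. Therefore
$$\alpha\bigl(\ell_\alpha(y)-\Delta^{(\alpha)}\bigr)=\int\eta(t)\,t^{\beta-2}\bigl(t^{\alpha-\beta}-y^{\alpha-\beta}\bigr)\,\mathrm dt\ge0.$$
The choice $z=y$ in (14) gives the value $\ell_\alpha(y)$, so (14) holds in this case too.

For sharpness, let $\ell_\beta(z)>d$, let $q\uparrow1$, and choose $v$ so that $qv^\beta\ell_\beta(z)=d$. Eventually $v<1$, so these systems exist. Their losses $\Delta^{(\alpha)}$ tend to $d^{\alpha/\beta}\ell_\alpha(z)/\ell_\beta(z)^{\alpha/\beta}$. If $\ell_\beta(z)=d$, take $q=v=1$.

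It remains to show that $\ell_\alpha/\ell_\beta^{\alpha/\beta}$ is bounded. It is continuous and tends to $0$ as $z\downarrow1$. If $\alpha<1$, its numerator is bounded and its denominator is increasing. If $\alpha\ge1$, it is $O(z^{\alpha/\beta-1}\log z)$ as $z\to\infty$.

### Proof of Item b)

The case $\delta=0$ is trivial. For $\delta>0$, take $\alpha=1$, $\beta=2$, $d=\delta/2$ and $z=1+y$ in (14). The optimal bound becomes
$$\sqrt\delta\,\sup_{y\ge\delta}\frac{\log(1+y)}{\sqrt y}.$$
The derivative of $\log(1+y)/\sqrt y$ has the sign of $2y/(1+y)-\log(1+y)$. The latter function vanishes at $0$, has derivative $(1-y)/(1+y)^2$, and tends to $-\infty$. Hence $\log(1+y)/\sqrt y$ increases up to $y_*$ and decreases afterwards, which gives (15).

### Proof of Item c)

Apply Theorem 2d) on $(0,\infty)$ with $\beta_1=-1$ and $\beta_2=2$. It suffices to consider single-merge systems. The second divided difference of $1/t$ is $1/(uvw)$, so (6) gives
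$$\delta=q(v-u)(w-v),\qquad\delta'=\frac{\delta}{uvw},\qquad\Delta^{(\alpha)}=\delta\,\varphi_\alpha[u,v,w].$$
The conditions $q\le1$ and $qv\le1$ give the inequality in (17). This proves (16).

Conversely, every triple that satisfies (17) with strict inequality is realized by a three-letter system. Any other triple satisfying (17) is the limit of the triples $(u/t,\,v,\,wt)$ as $t\downarrow1$. These have the same product and satisfy the inequality strictly. The bound is therefore sharp. ∎
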